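# Detecting Corrupted Labels Is as Hard as Finding Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrupted labels can be found without training by letting the nearest neighbors of each instance vote, provided that neighbors share their clean label. In high dimension this takes quadratic time. Known lower bounds for neighbor search do not explain this cost: they hide a single pair of points, and a detector scored by $F_1$ may ignore that pair. We prove an all-or-nothing theorem. Suppose that some subquadratic detector beats the rule "flag everything" by any constant on perfectly clusterable data. Then, for every $\delta>0$, the exact neighbors of all but $N^\delta$ of $N$ arbitrary points with quantized coordinates can be found in subquadratic time. The converse also holds, and both statements are equivalent to subquadratic neighbor search with any positive constant recall. Under the strong exponential time hypothesis (SETH) for random formulas, we show that the optimal detection time for $k$-clusterable data is $N^{2-o(1)}/k$. Under non-uniform worst-case SETH, even unlimited training cannot produce a polynomial-size model that predicts polynomially faster than a subsampled vote.

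## 1. Introduction

Large datasets contain wrong labels, and an algorithm usually decides which ones are sent for review. Learning-centric detectors fit a model and compare its predictions with the labels (Northcutt et al., 2021). Zhu, Dong and Liu (2022) showed that the fitting can be skipped. Their detector, SimiFeat, compares each label with those of its $k$ nearest neighbors ($k$-NN), and is justified by the assumption that these neighbors share a clean label.

One motivation for dropping the training is cost. However, a direct neighbor search compares all $N^2$ pairs, whereas an epoch of training is linear in $N$. Is this quadratic cost a defect of voting, or must every detector that relies only on clusterability pay it?

**Limitations of the existing lower bounds.** Exact neighbor search needs essentially quadratic time under SETH (Alman & Williams, 2015). Detection could be much easier, for three reasons. First, a detector may fail on most instances and still have a respectable $F_1$-score. Second, it outputs one bit per instance and never names a neighbor. Third, its input already contains most of the answers, since most noisy labels are correct.

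We show that these advantages do not make subquadratic time any easier to reach. The contributions are:

- *Equivalence:* Nontrivial detection is possible in subquadratic time if and only if almost exact $k$-NN search is (Theorem 4.1). The theorem is unconditional and covers all detectors, with or without training.
- *Recall amplification:* A subquadratic neighbor search with recall 1% on all inputs yields one with recall $1-N^{-0.99}$ (Theorem 4.1).
- *Optimal cost:* Under SETH for random formulas, the cost of detection is $N^{2-o(1)}/k$ throughout the polynomial range of $k$ (Theorem 4.2).
- *Limits of training:* Under non-uniform SETH, a polynomial-size model that beats random guessing on clusterable data needs time $N^{1-o(1)}/k$ per prediction, however long it is trained (Theorem 4.3).

### 1.1. Related Works

**$k$-NN for noisy labels.** Neighbor-based filtering goes back to Wilson (1972). Its accuracy is analyzed by Bahri et al. (2020), Zhu et al. (2022) and Shubham et al. (2026). These works study particular rules. We study the time needed by any rule.

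**Hardness of neighbor search.** Building on Williams (2005), Alman and Williams (2015) and Rubinstein (2018) proved hardness for exact and approximate closest pairs. Their instances are decided by one pair, so they do not rule out high recall, the usual measure for neighbor graphs (Dong et al., 2011). Indyk and Xu (2023) give hard instances for specific search heuristics. We know of no earlier amplification theorem for recall, and no earlier reduction from neighbor search to label-error detection.

**Hardness amplification.** The closest result in spirit corrects matrix multiplication algorithms that get only some entries right (Hirahara & Shimizu, 2025). It uses the linearity of the product, which neighbor search lacks. We borrow several ideas:

- planting known solutions to check an unreliable worker (Golle & Mironov, 2001);
- concentrating on the remaining errors, and taking majorities of weak predictors (Schapire, 1990; Freund, 1995);
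- list decoding (Goldreich & Levin, 1989) and isolation (Valiant & Vazirani, 1986);
- encoding orthogonality as distance by tensoring (Williams, 2018);
- relaxing a random instance so that it has many solutions (see Dinur et al., 2021).

## 2. Preliminaries

**Instances.** A dataset has features $x_1,\dots,x_N$ in $\mathcal X_d=\{-d,\dots,d\}^d$, with Euclidean distance. Thus $d$ bounds both dimension and precision, as for quantized embeddings. The clean labels are $y_i\in\{0,1\}$. The noisy labels are $\tilde y_i=y_i\oplus e_i$, where the $e_i$ are independent Bernoulli variables with a fixed, known mean $\eta\in(0,1/2)$. Lower bounds for this noise apply to every noise model containing it.

Algorithms are randomized and have random-access memory. The notation $\widetilde O$ hides factors polynomial in $d$ and in the logarithm of the input size. *Subquadratic* means time $\widetilde O(N^{2-\varepsilon})$ for a fixed $\varepsilon\in(0,1]$.

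**Clusterability.** We use the $(k,0)$ label clusterability of Zhu et al. (2022), required under every way of breaking ties.

**Definition 2.1.** Let $\rho_i$ be the $k$-th smallest distance from instance $i$ to the other instances. A dataset is *$k$-clusterable* if $\|x_i-x_j\|\le\rho_i$ implies $y_i=y_j$.

**Corrupted label detection.** A detector reads the features and noisy labels and outputs flags $v_i\in\{0,1\}$. Its score, with $0/0=0$, is
$$F_1=\frac{2\sum_i v_ie_i}{\sum_i v_i+\sum_i e_i}.$$
Flagging every instance has expected score $2\eta/(1+\eta)+o(1)$.

**Definition 2.2.** For a constant $\gamma\in(0,1)$, a detector is *$\gamma$-useful* if, on every sufficiently large $k$-clusterable dataset,
$$\mathbb E F_1\ge \frac{2\eta}{1+\eta}+\gamma.$$
A search algorithm proposes one neighbor for each point. It has *recall $\gamma$* if, on every sufficiently large input, the expected number of proposals that are true nearest neighbors is at least $\gamma N$.

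The $k$-NN vote is useful whenever $k\ge k_0:=\lceil 2\ln(4/\eta)/(1-2\eta)^2\rceil$; see Appendix B.1.

**Matches.** Consider two lists of vectors in $\mathcal X_d$, called *rows* and *columns*. Repeated vectors count as separate entries. A row and a column *match* if their inner product is zero. By adding two coordinates, we may pad the lists with dummy entries that match nothing.

## 3. Neighbor Search Using a Weak Detector

Neighbor search reduces to listing matches. This section shows how a useful detector lists almost all of them.

### 3.1. Intuitions

Split the rows and columns into small groups, and call the detector on each pair of groups. If its cost is subquadratic, the calls together are cheaper than checking all pairs. The difficulty is that a call rarely contains even one match, which the detector can ignore.

We therefore fill each call with *decoys*, sampled from the matches not yet listed. Decoys are expensive to find, but one set serves every call. A random unlisted match has the same distribution as a decoy, so the detector cannot succeed on the decoys and neglect that match.

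Decoys also let us supply labels. Their labels are known, and the other rows almost never have a match. The one row that we label wrongly looks like ordinary label noise. Finally, we switch columns on and off according to an error-correcting code. The flags of that row then spell out a noisy encoding of the column it matches.

### 3.2. Hub-Based Embedding

We encode matches as a clusterable dataset. Columns become repeated points, called *hubs*. Since hubs are easy to clean, they must be a small part of the data, so we merge $g$ columns into each hub.

**Lemma 3.1.** Fix $g\ge1$. Take $p$ rows and $q$ columns, each column marked on or off, and let
$$L=p+(k+1)(\lceil q/g\rceil+1).$$
In time $\widetilde O(L)$ one can construct the features of a $k$-clusterable dataset of size $L$ in $\mathcal X_{d'}$, with $d'=\mathrm{poly}(d,\log L)$, such that:

1. Each row gives one instance, whose clean label is 1 exactly when the row matches an on column.
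2. The other instances are hubs with known clean labels.
3. If a row has label 1, each of its nearest neighbors identifies at most $g$ columns, one of which it matches.

Given $d,g,L$, the feature of a row depends only on its vector and position, and hub features do not depend on the rows.

### 3.3. Decoy-Based Decoding

We first turn the $F_1$ guarantee into a statement about single instances. Let $f$ be the fraction of flagged instances, and define
$$u_i=\frac{\eta v_i}{f+\eta}\in[0,1],\qquad 
\Delta_i=\mathbb E[u_i\mid e_i=1]-\mathbb E[u_i\mid e_i=0].$$

**Lemma 3.2.** A $\gamma$-useful detector satisfies $\sum_i\Delta_i\ge\gamma L/2$ on every $k$-clusterable dataset of sufficiently large size $L$.

A *batch* consists of rows, columns and a set $\mathcal K$ of known matches. Its size $L$ is as in Lemma 3.1. For the analysis only, some rows are called *planted*, and one planted row is the *target*.

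**Definition 3.3.** A random batch is *disguised* if it has at least $(1-\gamma/4)L$ planted rows and the following holds after both lists are shuffled uniformly. Conditionally on the shuffled lists and the set of planted positions, the target is uniform among those positions. A batch is *good* if the target has exactly one match and $\mathcal K$ consists of all the other matches.

Put $\alpha=\eta\gamma/4$.

**Lemma 3.4.** Suppose we are given a $\gamma$-useful detector or a search algorithm with recall $\gamma$. There is a procedure Find with the following property for large $L$. If a disguised batch is good with probability at least $1-\alpha/2$, then Find outputs the target's match with probability at least $\alpha/10$.

Find outputs only true matches. It makes $\mathrm{polylog}(L)$ calls on datasets of size $L$ and uses $\widetilde O(L+|\mathcal K|)$ further time. The term $|\mathcal K|$ is paid only once for batches that share their known matches.

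### 3.4. Algorithm: DecoyList

Let $k$ be constant and $0<\delta\le0.3$. Set
$$\ell=\lceil N^{\delta/3}\rceil,\qquad m=\lfloor\gamma\ell/8\rfloor,\qquad g=\lceil16(k+1)/\gamma\rceil.$$
Pad both lists so that $m$ divides their length.

> **Algorithm 1 (DecoyList).** Repeat the following pass $\lceil 66\alpha^{-1}\ln N\rceil$ times. Let $E$ be the set of matches unlisted at the start of the pass.
>
> 1. Draw $\lceil N^2/\ell\rceil$ independent uniform row–column pairs. The first $\ell$ draws in $E$ are the decoys. If there are fewer, end the pass.
> 2. Find all rows matching a decoy column and all columns matching a decoy row. List every match of these rows and columns.
> 3. Randomly partition the rows, and independently the columns, into groups of size $m$.
> 4. For each row group and column group, add the decoy rows and columns, run Find, and list its output. Take $\mathcal K$ to be all matches between decoy rows and decoy columns.

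**Theorem 3.5.** Suppose that a $\gamma$-useful detector, or a search algorithm with recall $\gamma$, runs in time $\widetilde O(N^{2-\varepsilon})$. Take $N$ rows and $N$ columns, each having at most $N^{0.7}$ matches. With probability $1-o(1)$, DecoyList lists all but $N^\delta$ matches. Its running time is $\widetilde O(N^{2-\varepsilon\delta/3})$.

## 4. How Fast Can Corrupted Labels Be Detected?

### 4.1. Can a Detector Avoid Neighbor Search?

**Theorem 4.1.** Fix $\eta\in(0,1/2)$ and $k\ge k_0$. The following are equivalent.

- **(a)** For some $\gamma>0$, there is a subquadratic $\gamma$-useful detector.
- **(b)** For some $\gamma>0$, there is a subquadratic search algorithm with recall $\gamma$.
- **(c)** For every $\delta>0$ and every fixed $k'$, there is a subquadratic algorithm that, on every input and with probability $1-o(1)$, returns $k'$ exact nearest neighbors for all but $N^\delta$ points.

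The implication from (a) to (c) holds for every fixed $k\ge1$.

Statement (c) involves neither labels nor clusterability. Hence a subquadratic detector that barely works, for two classes and perfectly clusterable features, would let us run the $k$-NN vote in subquadratic time on *any* dataset. The result would be exact on all but $N^\delta$ instances, for any number of classes and any noise.

### 4.2. How Does $k$ Affect the Cost?

From now on, let $k=k(N)=N^{\kappa+o(1)}$ be efficiently computable, with $0\le\kappa<1$. This includes constant $k$.

A random $w$-CNF formula has $n$ variables and $M=O_w(n)$ independent uniform clauses of width $w$. Call it *constrained* if its expected number of solutions is at most $2^{n/4}$. For large $w$, this includes the densities around the satisfiability threshold (Achlioptas & Peres, 2004).

By *random SETH* we mean the following hypothesis. There is no $c>0$ such that, for every $w$ and every such $M$, an algorithm running in time $O(2^{(1-c)n})$ finds a solution, or correctly reports that none exists, with probability $1-o(1)$. The best savings we know of at the threshold have order $(\log^2w)/w$, which tends to zero (Lincoln & Yedidia, 2020; see also Vyas & Williams, 2019).

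**Theorem 4.2.**

1. If $k\ge k_0$, there is a useful detector running in time $\widetilde O(N^2/k)$.
2. Suppose that a useful detector runs in time $\widetilde O(N^{2-\varepsilon}/k)$, where $0<\varepsilon<1-\kappa$. Then, for every $w$, all solutions of a constrained random $w$-CNF can be listed with probability $1-o(1)$ in time $2^{(1-\varepsilon/100)n}\mathrm{poly}(n)$. In particular, random SETH fails.

Under random SETH, better clusterability therefore buys a speedup of $k$ and essentially no more. Together with Theorem 4.1, this also excludes subquadratic neighbor search with any positive constant recall.

### 4.3. Does Training a Model Help?

Detectors such as confident learning use predictions on held-out instances. For such predictions we obtain a lower bound from a worst-case hypothesis.

Remove one uniformly random instance from a dataset. A *learner* receives the others with their clean labels. With unlimited time, it builds a model of $\mathrm{poly}(N,d)$ bits. A fixed algorithm then predicts the removed label from the removed feature, with random access to the model.

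**Theorem 4.3.** Suppose that a learner has accuracy at least $1/2+\gamma$ on all large $k$-clusterable datasets and predicts in time $\widetilde O(N^{1-\varepsilon}/k)$, where $0<\varepsilon<1-\kappa$. Then there is $c>0$ such that, for every $w$, worst-case $w$-SAT is decidable in time $O(2^{(1-c)n})$ with $O(2^{n/2})$ bits of advice depending only on $n$ and $w$. That is, SETH fails for algorithms with advice.

## 5. Conclusions

Under label clusterability alone, breaking the quadratic barrier for any nontrivial detector is equivalent to breaking it for almost exact neighbor search. Under random SETH, the subsampled training-free vote has the optimal exponent among all detectors.

Two limitations remain. We do not derive the lower bound for general detectors from worst-case SETH, because our reduction may miss the last $N^\delta$ matches. Also, our hard datasets contain repeated points and small gaps between distances. Clusterability permits both. A constant multiplicative gap is a stronger assumption, under which hashing gives subquadratic search (Indyk & Motwani, 1998).

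## A. Analyses of the Reduction

### A.1. Proof for Lemma 3.1

Replace row $a_i$ by $\bar a_i=(a_i,1)$. Replace column $b_j$ by $\bar b_j=(b_j,0)$ if it is on, and by $(0,\dots,0,1)$ if it is off. Split the columns into consecutive groups $J$ of size $g$, padding the last with off columns. Define
$$A_i=\bar a_i^{\otimes2g},\qquad B_J=\bigotimes_{j\in J}\bar b_j^{\otimes2}.$$
Then $\langle A_i,B_J\rangle=\prod_{j\in J}\langle\bar a_i,\bar b_j\rangle^2$. This is zero if row $i$ matches an on column of $J$, and at least 1 otherwise. All these vectors have squared norm at most $\Lambda=(d^3+1)^{2g}$.

To keep rows apart, let $s=\lceil\log_2L\rceil$ and choose a prime $P\in[4s,8s]$. Assign each row position a different polynomial over $\mathbb F_P$ of degree less than $s$. Let $T_i\in\{0,1\}^{P^2}$ indicate its graph. Two graphs share fewer than $s$ points, so $\|T_i\|^2=P$ and $\|T_i-T_j\|^2\ge3P/2$ for $i\ne j$.

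Let $\mathbf 1_t$ be the vector of length $\Lambda+1$ with $t$ leading ones and zeros elsewhere. The dataset consists of:

- the point $(A_i,0,2\Lambda T_i)$ for each row;
- $k+1$ copies of $(-B_J,\mathbf 1_{\Lambda-\|B_J\|^2},0)$ for each group, with label 1;
- $k+1$ copies of the default hub $(0,\mathbf 1_{\Lambda+1},0)$, with label 0.

Put $D_i=\|A_i\|^2+4\Lambda^2P+\Lambda$. The squared distance from row $i$ to hub $J$ is $D_i+2\langle A_i,B_J\rangle$. Its squared distance to the default hub is $D_i+1$. Its squared distance to any other row is at least $6\Lambda^2P>D_i+1$.

Thus, if row $i$ matches an on column, its nearest points are exactly the hubs of the groups containing such a column. Otherwise they are the copies of the default hub. In both cases there are at least $k+1$ of them, and all have the label prescribed for row $i$.

Each hub has $k$ other copies at distance zero. Hubs with different labels have different norms, so they do not coincide. The dataset is therefore $k$-clusterable. The dimension, coordinate and time bounds hold because $g$ is constant. ∎

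### A.2. Proof for Lemma 3.2

Let $\bar e=L^{-1}\sum_i e_i$ and $a=L^{-1}\sum_i v_ie_i$. Since $2a\le f+\bar e$,
$$\Big|F_1-\frac{2a}{f+\eta}\Big|\le\frac{|\bar e-\eta|}{\eta}.$$
The right side has expectation $O(L^{-1/2})$. Moreover,
$$\frac{2a}{f+\eta}=\frac{2\eta f}{f+\eta}+\frac{2}{\eta L}\sum_i u_i(e_i-\eta).$$
The first term is at most $2\eta/(1+\eta)$, and $\mathbb E[u_i(e_i-\eta)]=\eta(1-\eta)\Delta_i$. Usefulness now gives
$$\frac{2(1-\eta)}L\sum_i\Delta_i\ge\gamma-O(L^{-1/2}).$$
Since $\eta>0$, the claim follows for large $L$. ∎

### A.3. Proof for Lemma 3.4

We use the Goldreich–Levin theorem in its standard nonadaptive form. Given $t$ and $\theta>0$, a randomized algorithm makes nonadaptive queries to any $G:\mathbb F_2^t\to\{\pm1\}$, runs in time $\mathrm{poly}(t/\theta)$, and outputs a list. Each $\xi$ satisfying
$$2^{-t}\sum_rG(r)(-1)^{\langle r,\xi\rangle}\ge\theta$$
is on the list with probability at least $1/2$.

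**The procedure.** Shuffle both lists. Give each column $j$ an independent uniform name $\xi_j\in\mathbb F_2^t$, where $t=\lceil4\log_2L\rceil$. For each $r\in\mathbb F_2^t$, define the following experiment with fresh randomness.

1. Turn column $j$ on exactly when $\langle r,\xi_j\rangle=1$, and apply Lemma 3.1.
2. Give each hub its clean label. Give a row label 1 if it has a *known* match to an on column, and label 0 otherwise.
3. Flip each label independently with probability $\eta$, and run the detector.
4. For each row $i$, draw $G_i(r)\in\{\pm1\}$. Its mean is $u_i$ if the label shown to the detector was 1, and $-\eta u_i/(1-\eta)$ if that label was 0.

Apply Goldreich–Levin with $\theta=\alpha/4$ to every $G_i$, using the same queries for all rows. Only the queried experiments are performed. For each name on the list of row $i$, look up the column with that name and output the pair if it is a match. Abort if two columns have the same name. There are at most $gL$ columns, so this has probability $o(1)$.

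The time bound follows. Batches with the same known matches can share the queries and the names of the columns in $\mathcal K$. The labels determined by $\mathcal K$ are then computed only once, and the law of each individual run is unchanged.

**An ideal experiment.** Change step 2 so that every instance other than the target receives its true clean label, while the target receives 0. Condition on the dataset and on the target position $i$. The target is shown label 1 with probability $\eta$, and all other labels follow the noise model. Hence
$$\mathbb E[G_i(r)(-1)^{y_i}]
=\eta(-1)^{y_i}\big(\mathbb E[u_i\mid\tilde y_i=1]-\mathbb E[u_i\mid\tilde y_i=0]\big)
=\eta\Delta_i.$$
Each $\Delta_i$ is at most 1, and at most $\gamma L/4$ instances are not planted. By Lemma 3.2, the mean of $\Delta_i$ over planted positions is at least $\gamma/4$. The batch is disguised, so for uniform $r$ the target satisfies
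$$\mathbb E[G_i(r)(-1)^{y_i}]\ge\alpha. \tag{1}$$

**The actual experiment.** On a good batch the two experiments coincide, and $y_i=\langle r,\xi_j\rangle$, where $j$ is the target's match. Define
$$C=2^{-t}\sum_rG_i(r)(-1)^{\langle r,\xi_j\rangle}$$
on good batches, and $C=0$ otherwise. Batches that are not good contribute at most $\alpha/2$ to (1), so $\mathbb EC\ge\alpha/2$. Since $C\le1$, we get $\mathbb P(C\ge\alpha/4)\ge\alpha/4$. The match is therefore found with probability at least $\alpha/8-o(1)\ge\alpha/10$.

**Using a search algorithm.** Shuffle, turn all columns on, and apply Lemma 3.1. Whenever the proposed neighbor of a row is a group hub, test the columns of that group. In expectation, at least $3\gamma L/4$ planted rows receive a true nearest neighbor. The target thus receives one with probability at least $3\gamma/4$. On a good batch this reveals its match, so the success probability is at least $3\gamma/4-\alpha/2\ge\alpha/10$. ∎

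### A.4. Proof for Theorem 3.5

Consider a pass with $|E|\ge2\ell^2$. The number of draws in $E$ is binomial with mean at least $2\ell$, so step 1 succeeds with probability at least $1/2$. Condition on its success. The decoys are then independent and uniform in $E$.

For the analysis, draw one more independent uniform match $(a^*,b^*)\in E$. We claim that it is listed with probability at least $\alpha/11$.

Say that a *conflict* occurs if $a^*$ matches a decoy column or $b^*$ matches a decoy row. In that case step 2 lists $(a^*,b^*)$. The claim follows if a conflict has probability at least $\alpha/4$, so assume otherwise.

Consider the batch whose groups contain $a^*$ and $b^*$. Call the other members of those groups the *background*. Replace them by independent uniform rows and columns. This changes the law by at most $2m^2/N=o(1)$ in total variation.

Declare $a^*$ the target, and declare it and the decoy rows planted. The batch now consists of $\ell+1$ independent uniform matches from $E$ and an independent background. By the choice of $m$ and $g$, background rows and hubs each make up at most a $\gamma/8$ fraction of the dataset. The batch is therefore disguised.

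It is good unless there is a conflict or a background entry has a match in the batch. By the degree bound, the latter has probability at most
$$2m(\ell+m)N^{-0.3}=o(1).$$
Lemma 3.4 gives success probability $\alpha/10-o(1)$, which proves the claim.

Let $\Phi=|E|\cdot\mathbf 1(|E|\ge2\ell^2)$. Each pass multiplies $\mathbb E\Phi$ by at most $1-\alpha/22$. After all passes, $\mathbb E\Phi\le N^2N^{-3}$. So, with probability $1-o(1)$, fewer than $2\ell^2\le N^\delta$ matches remain.

Since $L=\Theta(\ell)=\Theta(m)$, one pass takes time
$$\widetilde O\big(N^2/\ell+\ell N^{1.7}+\ell^2+(N/m)^2L^{2-\varepsilon}\big)
=\widetilde O(N^{2-\varepsilon\delta/3}).\qquad∎$$

## B. Proofs for Section 4

### B.1. Proof for Theorem 4.1

**(c) implies (a) and (b).** Statement (b) is immediate. For (a), compute neighbors from the features alone, using $\delta=1/2$ and $k'=k$. Flag an instance when its label differs from the majority label of the returned neighbors.

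If these are true neighbors, Hoeffding's inequality bounds the probability of a wrong flag decision by $\exp(-k(1-2\eta)^2/2)\le\eta/4$. The expected number of wrong decisions is thus at most $(\eta/4+o(1))N$. With probability $1-o(1)$ we have $\sum_i e_i=(\eta+o(1))N$, and
$$1-F_1\le\frac{\#\{i:v_i\ne e_i\}}{\sum_i e_i}.$$
Hence $\mathbb EF_1\ge3/4-o(1)$. Since $2\eta/(1+\eta)<2/3$, the detector is useful.

**(a) or (b) implies (c).** We may assume $\delta\le0.3$. If $d\ge N^{\delta/10}$, exhaustive search takes time $\widetilde O(N^{2-\delta/5})$, because $\widetilde O$ absorbs a factor $d^2$. So assume $d<N^{\delta/10}$.

Sample each index with probability $N^{-0.1}$. For every $i$, compute its $k'$ nearest sampled neighbors other than itself, and let $r_i$ be the largest of their squared distances. This takes time $\widetilde O(N^{1.9})$. Call $(i,j)$ *close* if $\|x_i-x_j\|^2<r_i$. If all close pairs $(i,j)$ are known, they and the sampled neighbors of $i$ contain $k'$ exact nearest neighbors of $i$.

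With probability $1-o(1)$, every $i$ is the first entry of at most $N^{0.2}$ close pairs. Indeed, by Chernoff's bound, its nearest $\lfloor N^{0.2}\rfloor-1$ other points contain $k'$ sampled points except with probability $\exp(-\Omega(N^{0.1}))$.

Next sample each $i$ independently with probability $N^{-0.6}$, find its close pairs, and mark their second entries. With probability $1-o(1)$, only $O(N^{0.6})$ indices are marked, and they include every $j$ that is the second entry of more than $N^{0.7}$ close pairs. List all close pairs with a marked second entry, in time $\widetilde O(N^{1.6})$.

For each integer $1\le s\le4d^3$, form
$$a_i=(\|x_i\|^2-r_i+s,\ 1,\ -2x_i),\qquad b_j=(1,\ \|x_j\|^2,\ x_j),$$
and replace marked columns by dummies. For unmarked $j$, a match means $\|x_i-x_j\|^2=r_i-s$. These instances cover all remaining close pairs and satisfy the degree bound of Theorem 3.5.

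Apply that theorem with $\delta/2$. Its proof gives failure probability $O(1/N)$ per instance, so all applications succeed with probability $1-o(1)$. At most $4d^3N^{\delta/2}\le N^\delta$ close pairs are missed, and each affects one neighbor list. The total time is $\widetilde O(N^{2-\varepsilon\delta/6})$; we stop the algorithm on the unlikely runs that exceed this bound. ∎

### B.2. Proof for Theorem 4.2

**Upper bound.** Put $k'=\lceil8\ln N\rceil$. If $k\le2k'$, use the full vote. Otherwise, sample each index with probability $2k'/k$ and vote among the $k'$ nearest sampled neighbors. By Chernoff's bound, with probability at least $1-1/N$, every instance has at least $k'$ of its $k$ nearest neighbors sampled. All its voters then share its clean label, and the calculation in B.1 applies. The time is $\widetilde O(N^2/k)$.

**Listing solutions of an arbitrary formula.** We first prove the following claim from the assumed detector.

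*For any CNF with $n$ variables, $\mathrm{poly}(n)$ clauses and at most $2^{n/2}$ solutions, all but $2^{0.04n}$ solutions can be listed with probability $1-o(1)$ in time $2^{(1-\varepsilon/100)n}\mathrm{poly}(n)$.*

Set $L=\lfloor2^{n/100}\rfloor$, $k=k(L)$ and $g=1$. Let $H=2^h$ be the largest power of two satisfying
$$(k+1)(H+1)\le\gamma L/8. \tag{2}$$
Thus $H=\Theta(L/k)$. Put $m=\lfloor\gamma L/8\rfloor$ and $\ell=L-m-(k+1)(H+1)$.

Columns are assignments to the last $h$ variables. Rows are the $Q=2^{n-h}$ assignments to the others. Represent a partial assignment by the indicator of the clauses it does not satisfy. Matches are then exactly the solutions.

Call a row *live* if it has a match. Whenever Find reveals a new live row, scan it and list all its matches. These scans cost $2^{n/2}H\,\mathrm{poly}(n)$ in total. Let $E$ be the set of live rows not yet scanned. A pass has three steps.

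1. Choose $j$ uniformly from $\{1,\dots,h+1\}$. Keep each column with probability $2^{-j}$, and replace the others by dummies. Let $E'$ be the rows of $E$ with exactly one kept match.
2. Test $\lceil Q/\ell\rceil$ independent uniform rows exhaustively. Use the first $\ell$ draws in $E'$ as decoys. If there are fewer, end the pass.
3. Randomly partition the rows into groups of size $m$, padding if needed. Run Find on each group together with the decoys and all $H$ columns. The decoys' matches are the known matches.

For a row with $s\ge1$ matches, one choice of $j$ satisfies $2s\le2^j<4s$. For that choice, exactly one match is kept with probability at least $1/8$. Therefore
$$\mathbb E|E'|\ge\frac{|E|}{8(h+1)}.$$

Fix the kept columns, and suppose $|E'|\ge2\ell^2$. Step 2 succeeds with probability at least $1/2$. Choose an independent uniform target in $E'$. As in A.4, replace the other rows of its group by independent uniform rows, at a cost of $m^2/Q=o(1)$ in total variation.

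The target and decoys are independent and identically distributed, so the batch is disguised by (2) and the choice of $m$. It is good unless a background row is live, which has probability at most $m2^{n/2}/Q=o(1)$. By Lemma 3.4, the expected number of rows removed from $E$ in a pass is at least
$$\frac{\alpha}{22}\Big(\frac{|E|}{8(h+1)}-2\ell^2\Big).$$
This is $\Omega(|E|/n)$ whenever $|E|\ge32(h+1)\ell^2$. By the potential argument of A.4, after $O(n^2)$ passes $|E|$ is below this bound with probability $1-o(1)$. At most $32(h+1)L^3\le2^{0.04n}$ solutions are then missing.

Up to polynomial factors in $n$, a pass costs
$$\frac{QH}{\ell}+\frac Qm\Big(\frac{L^{2-\varepsilon}}k+L\Big)=O(2^nL^{-\varepsilon}),$$
where we used $\varepsilon<1-\kappa$. This proves the claim.

**Random formulas.** A fixed assignment satisfies a random clause with probability $\pi=1-2^{-w}$. Let $M'$ be the least integer with $2^n\pi^{M'}\le2^{0.4n}$. Since $2^n\pi^M\le2^{n/4}$, we have $M'\le M$ and
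$$\pi^{M-M'}\le2\cdot2^{-0.15n}.$$

By Markov's inequality, the first $M'$ clauses have at most $2^{n/2}$ solutions with probability $1-o(1)$. Apply the claim to these clauses alone, and check each listed assignment against the full formula.

The set of missed assignments is independent of the remaining clauses. If it has at most $2^{0.04n}$ members, the probability that any of them satisfies those clauses is at most $2\cdot2^{-0.11n}$. Thus all solutions are listed with probability $1-o(1)$. ∎

### B.3. Proof for Theorem 4.3

Suppose that models have size $N^C\mathrm{poly}(d)$, with $C\ge1$. We may store the prediction algorithm's coins in the model. Set $L=\lfloor2^{n/(3C)}\rfloor$, $k=k(L)$ and $g=1$, and define $H=2^h$ by (2).

Let $\mathcal F$ be the set of CNFs of width at most $w$ on $h$ variables, allowing the empty clause. Then $\log|\mathcal F|=\mathrm{poly}(h)$. Represent a formula by a row indicating its clauses. Represent each of the $H$ assignments by a column indicating all clauses of width at most $w$ that it falsifies. A row has a match exactly when its formula is satisfiable.

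Fix any distribution $\mu$ on $\mathcal F$. Apply Lemma 3.1 with all columns on and with rows drawn independently from $\mu$, forming a dataset of size $L$. Hubs make up at most a $\gamma/8$ fraction of it, so the learner has accuracy at least $1/2+\gamma/2$ on the rows.

By averaging, fix the removed position, the other rows and the coins so that this accuracy is preserved. The resulting model does not depend on the removed row. It defines a deterministic satisfiability test with accuracy at least $1/2+\gamma/2$ under $\mu$.

Since $\mu$ was arbitrary, the minimax theorem gives a distribution over such tests that is correct on each formula with probability at least $1/2+\gamma/2$. By Hoeffding's inequality and a union bound, some collection of $O(\gamma^{-2}\log|\mathcal F|)$ tests has a majority that is correct on every formula. Take their models and row positions as advice. Its length is $2^{n/3}\mathrm{poly}(n)$.

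Given a $w$-CNF on $n$ variables, enumerate the assignments to its first $n-h$ variables and apply the majority test to each restricted formula. The time is
$$2^{n-h}\,\frac{L^{1-\varepsilon}}k\,\mathrm{poly}(n)=2^{(1-\varepsilon/(3C))n}\,\mathrm{poly}(n).$$
The saving in the exponent does not depend on $w$. ∎
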